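# Local Consistency and SAT-Solvers: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeavons and Petke showed that clause-learning SAT-solvers simulate $k$-consistency. If a constraint problem with $n$ variables and domains of size at most $d$ has an empty $k$-consistency closure, then a solver that branches at random, keeps all learned clauses and uses the DECISION learning scheme refutes its direct encoding with $O(n^{2k}d^{2k})$ expected restarts. We give a short, self-contained proof that uses no resolution refutation. With $N \le nd$ Boolean variables, each restart leads to a conflict within $k$ decisions with probability at least $N^{-k}$, and the solver can learn from at most $N^k$ such conflicts. This gives the explicit bound $(nd)^{2k}$ in the same solver model, for every asserting learning scheme.

## 1. Introduction

Local consistency has been used to simplify constraint satisfaction problems since the work of Montanari (1974), Mackworth (1977) and Freuder (1978). A competing approach is to translate the problem into Boolean clauses and pass it to a SAT-solver (Walsh, 2000). Such a solver knows nothing of the original variables or constraints, yet it often performs well.

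Jeavons and Petke (2012) gave one explanation. Their main theorem (their Theorem 4) states that, if the $k$-consistency closure of an instance is empty, then a randomised solver using the DECISION learning scheme refutes the direct encoding with $O(n^{2k}d^{2k})$ expected restarts. Their proof first obtains a narrow negative-hyper-resolution refutation, using a characterisation of $k$-consistency by Kolaitis and Vardi (2000). It then shows that the solver *absorbs* the clauses of this refutation one after another, using the theory developed by Atserias, Fichte, and Thurley (2011) and Pipatsrisawat and Darwiche (2009). A further argument, special to the DECISION scheme, lowers the exponent from $2k+1$ to $2k$.

The related simulation of general resolution has since been sharpened by Beyersdorff and Böhm (2023), and Beame and Sun (2026) obtained the same improvement more simply. Those arguments also work through a given refutation, and they choose the solver's decisions nondeterministically.

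In this paper we prove the theorem of Jeavons and Petke by counting early conflicts. The $k$-consistency algorithm itself shows that, whatever has been learned so far, some sequence of at most $k$ decisions leads to a conflict. On the other hand, each conflict of this kind can be labelled by a $k$-tuple of Boolean variables so that no label occurs twice. We therefore need no inference rule, no induction along a refutation and no special treatment of DECISION. The exponent $2k$ holds for all asserting schemes, including 1UIP.

The facts about unit propagation that we use have counterparts in the earlier papers, which we identify as they arise. Our contribution is the direct use of the consistency algorithm, combined with a single count over the whole run. The proof occupies Sections 3 to 5 and relies on no external result.

## 2. Preliminaries

We work in the setting of Jeavons and Petke (2012). Throughout, $k$ is a positive integer.

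### 2.1 Constraint Satisfaction Problems and $k$-Consistency

An instance $P$ of the *constraint satisfaction problem* (CSP) has finitely many variables $v$, each with a finite domain $D_v$, and finitely many constraints. Each constraint specifies the permitted tuples of values for a list of variables, its *scope*. A *partial assignment* $f$ gives a value $f(v) \in D_v$ to each variable $v$ in some set $Dom(f)$. It is a *partial solution* if it satisfies every constraint whose scope lies in $Dom(f)$.

**Definition 1** *(Atserias, Bulatov, & Dalmau, 2007) Start with the set $H$ of all partial solutions $f$ with $|Dom(f)| \le k+1$. While there are $f \in H$ with $|Dom(f)| \le k$ and a variable $v$ such that no extension of $f$ in $H$ is defined on $v$, remove $f$ and its extensions from $H$. The final set $H$ is the **$k$-consistency closure** of $P$.*

Restrictions of a solution are never removed, so an instance with an empty closure has no solution.

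### 2.2 The Direct Encoding

The *direct encoding* of $P$ has a Boolean variable $x_{va}$ for each variable $v$ and each $a \in D_v$. For a partial assignment $f$, and for a set $X$ of Boolean variables, write
$$X(f) = \{x_{vf(v)} \mid v \in Dom(f)\}, \qquad \neg X = \bigvee_{x \in X} \neg x .$$
The clauses of the encoding are:

- the *at-least-one* clause $\bigvee_{a \in D_v} x_{va}$, for each $v$;
- the *at-most-one* clauses $\neg x_{va} \vee \neg x_{vb}$, for each $v$ and $a \ne b$;
- the clause $\neg X(f)$, for each assignment $f$ to the scope of a constraint that violates that constraint.

The encoding is satisfiable exactly when $P$ has a solution.

### 2.3 Stable States

A *state* is a set of literals containing no complementary pair. Its members are *true*, their complements are *false*, and all other literals are *unassigned*. A clause is *falsified* if all its literals are false. It is *unit* if one literal is unassigned and the rest are false.

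**Definition 2** *A state is **stable** for a set of clauses $\Delta$ if no clause of $\Delta$ is falsified or unit in it.*

Note that a state that is stable for $\Delta$ is stable for every subset of $\Delta$. We do not require that a solver can reach it.

## 3. $k$-Consistency and Traps

Pipatsrisawat and Darwiche (2009) based their analysis on clauses that are both *1-empowering* and *1-provable*. Informally, these are clauses that would strengthen unit propagation, but whose negation unit propagation can already refute. The following is a version of that idea for negative clauses $\neg X$.

**Definition 3** *Fix a set of clauses $\Delta$. A set $X$ of Boolean variables is **open** if some stable state makes no member of $X$ false and leaves at most one member unassigned. An open set that is not contained in any stable state is a **trap**.*

Subsets of open sets are open. If $\neg X \in \Delta$, then $X$ is not open, because the state in question would make $\neg X$ falsified or unit.

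**Example 1** *Let $\Delta = \{\neg y \vee \neg x \vee z,\ \neg x \vee \neg z\}$ (compare Example 6 of Jeavons & Petke, 2012). The state $\{y\}$ is stable, but no stable state contains both $y$ and $x$, so $\{y,x\}$ is a trap. Setting $y$ true and then $x$ true produces a conflict. Setting $x$ true first merely propagates $\neg z$ and $\neg y$.*

We can read off a trap from the algorithm of Definition 1. The at-least-one clause plays the same part here as in Lemma 2 of Jeavons and Petke, which follows Atserias and Dalmau (2008).

**Theorem 1** *Let $P$ have an empty $k$-consistency closure, and let $\Delta$ contain its direct encoding. If $\Delta$ has a stable state, then it has a trap of size at most $k$.*

*Proof.* Call a partial assignment $f$ open if $|Dom(f)| \le k+1$ and $X(f)$ is open. An open assignment violates no constraint, since otherwise $\Delta$ would contain $\neg Y$ for some $Y \subseteq X(f)$. Hence all open assignments belong to $H$ at the start of the algorithm.

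The empty assignment is open and $H$ ends up empty, so there is a first step that removes an open assignment. Let $f$ and $v$ be the assignment and variable that trigger this step. Then $|Dom(f)| \le k$ and $v \notin Dom(f)$. Also $f$ is open, because it has an open extension.

Suppose that a stable state contains $X(f)$. It does not falsify the at-least-one clause of $v$, so some $x_{va}$ is not false in it. The extension of $f$ by $v \mapsto a$ is then open, and so is still in $H$ just before this step. This contradicts the choice of $f$ and $v$. Hence $X(f)$ is a trap. □

## 4. Traps and SAT-Solvers

We use the solver model of Jeavons and Petke (2012), which derives from Atserias et al. (2011). The solver holds a *database* of clauses, initially the input, and a state, initially empty. Until the state satisfies every clause, it repeats the first applicable step below.

1. *Conflict.* If a clause is falsified and the state contains no decision, report "unsatisfiable" and halt. If a clause is falsified and the state does contain a decision, add a learned clause to the database. Then either *restart*, by emptying the state, or backtrack.
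2. *Unit propagation.* If a clause is unit, add its unassigned literal to the state.
3. *Decision.* Choose an unassigned literal and add it to the state.

Clauses are never deleted, and decisions are made only in stable states. The restart policy, the method of backtracking and the order of propagation play no part in our argument. A *standard randomised* solver is one that satisfies the following two assumptions.

**Assumption 1** *Each learned clause is asserting: it is falsified at the conflict, and is unit in the state just before the most recent decision.*

**Assumption 2** *Each decision sets a uniformly random unassigned variable to true.*

Assumption 1 holds for the 1UIP scheme. It also holds for the DECISION scheme, whose learned clauses consist of negated decisions (Zhang, Madigan, Moskewicz, & Malik, 2001).

**Theorem 2** *Let $\Phi$ be an unsatisfiable set of clauses over $N$ variables. Suppose that every set of clauses $\Delta \supseteq \Phi$ over these variables that has a stable state also has a trap of size at most $k$. Then the expected number of restarts of a standard randomised solver on $\Phi$ is at most $N^{2k}$.*

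A *round* is the part of a run from the start, or from a restart, up to the next conflict. Such a conflict always comes, because $\Phi$ is unsatisfiable, and the database does not change before it. A round with no decision ends the run, and we disregard it. Each restart is then preceded by its own round, so it suffices to count rounds. Call a round *short* if it makes at most $k$ decisions.

We need three lemmas. The first is a standard property of unit propagation, a form of which is used by Atserias et al. (2011) to compare rounds.

**Lemma 1** *Let $T$ be stable for the database of a round. As long as all decisions of the round lie in $T$, the state is contained in $T$ and there is no conflict.*

*Proof.* Suppose that the current state is contained in $T$. A falsified clause would also be falsified in $T$, so there is none. If a clause propagates a literal $l$, then its other literals are false in $T$, so $l \in T$ by stability. □

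**Lemma 2** *If the database of a round has a trap $X$ of size at most $k$, then the round is short with probability at least $N^{-k}$, whatever happened before its first decision.*

*Proof.* By Definition 3, there are $x \in X$ and a stable state $T$ that contains $X \setminus \{x\}$ and leaves $x$ unassigned. Say that the round *follows* $(X,x)$ if it decides unassigned members of $X \setminus \{x\}$ for as long as there are any, and then decides $x$.

While the decisions lie in $X \setminus \{x\}$, Lemma 1 shows that there is no conflict, that $x$ stays unassigned, and that no member of $X$ becomes false. Following $(X,x)$ therefore requires at most $k$ successive choices, each of probability at least $1/N$. Once $x$ is decided the state contains $X$, so it cannot become stable, and the round makes no further decision. □

An asserting clause enables a propagation that was not available before (Pipatsrisawat & Darwiche, 2008). Earlier simulations use this fact to bound the work spent on one clause of a refutation. We apply it to all short rounds at once.

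**Lemma 3** *Every run has at most $N^k$ short rounds.*

*Proof.* Consider a short round. Let $A$ be the set of its decisions other than the last, and let $S$ be the state just before the last. The learned clause $C$ is unit in $S$. Let $y$ be its unassigned variable, and give the round the label $(A,y)$.

Suppose that a later short round has the same set $A$, and let $S'$ be the state just before its last decision. Then $S'$ contains $A$ and is stable for the earlier database together with $C$. Lemma 1 gives $S \subseteq S'$. Since $C$ is not unit in $S'$, the variable $y$ is assigned in $S'$, so the later round has a different label.

Finally, $|A| < k$ and $y \notin A$. Listing $A$ and padding with copies of $y$ therefore turns distinct labels into distinct $k$-tuples of variables. □

*Proof of Theorem 2.* Let $R$ be the number of rounds, possibly infinite. The database of each round has a stable state, namely the state before the first decision, so it has a trap of size at most $k$. By Lemmas 3 and 2,
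$$N^k \;\ge\; \sum_{t \ge 1} \Pr[\text{round } t \text{ exists and is short}] \;\ge\; N^{-k} \sum_{t \ge 1} \Pr[R \ge t] \;=\; N^{-k}\, \mathbb{E}[R].$$
Hence $\mathbb{E}[R] \le N^{2k}$. □

## 5. $k$-Consistency and SAT-Solvers

Theorems 1 and 2 give the main theorem of Jeavons and Petke (2012), with an explicit constant and without its restriction to the DECISION scheme.

**Theorem 3** *Let $P$ be a CSP instance with $n$ variables and maximum domain size $d$, whose $k$-consistency closure is empty. A standard randomised solver, with any asserting learning scheme, needs at most $n^{2k}d^{2k}$ restarts in expectation to discover that the direct encoding of $P$ is unsatisfiable.*

*Proof.* The encoding is unsatisfiable and has $N \le nd$ variables. By Theorem 1 it satisfies the hypothesis of Theorem 2. □

Note that, if the solver restarts at least once in every $r$ conflicts, then the expected number of conflicts is at most $r\,((nd)^{2k}+1)$.

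Jeavons and Petke also treat the *support encoding* of a binary instance (Gent, 2002). This keeps the at-least-one and at-most-one clauses. For each constraint, each ordering $v,w$ of its two variables and each $a \in D_v$, it has the clause $\neg x_{va} \vee \bigvee_b x_{wb}$, where $b$ ranges over the values compatible with $a$.

**Corollary 1** *For binary CSP instances, Theorem 3 also holds for the support encoding.*

*Proof.* Theorem 1 used the constraint clauses only to show that open assignments violate no constraint. Suppose that $v \mapsto a$ and $w \mapsto c$ are incompatible. If a stable state makes $x_{wc}$ true, then the at-most-one clauses make every other $x_{wb}$ false, and the support clause makes $x_{va}$ false. The same holds with $v$ and $w$ exchanged. Hence $\{x_{va}, x_{wc}\}$ is not open, and the rest of the proof is unchanged. □

## 6. Negative-Hyper-Resolution and Traps

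The proof of the main theorem is now complete. Jeavons and Petke also give intermediate bounds in terms of the length of a refutation, and we show here what the same method yields for these.

*Negative-hyper-resolution* derives $\neg(Y_0 \cup \dots \cup Y_r)$ from the clauses $\neg Y_0 \vee x_1 \vee \dots \vee x_r$ and $\neg(Y_j \cup \{x_j\})$, for $j = 1, \dots, r$, where $r \ge 1$. A *refutation* of $\Phi$ of length $m$ is a sequence $\neg X_1, \dots, \neg X_m$ with $X_m = \emptyset$, in which each clause is derived from $\Phi$ and earlier clauses. Its *width* is $\max_i |X_i|$.

**Proposition 1** *Let $\Phi$ be a set of clauses over $N$ variables with a negative-hyper-resolution refutation of width $k$ and length $m$. Put $q = \max_{1 \le j \le k} j\binom{N}{j}$. The expected number of restarts of a standard randomised solver on $\Phi$ is at most $(m-1)kNq$. With the DECISION scheme it is at most $(m-1)q$.*

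*Proof.* For the database of a given round, take the least $i$ such that $X_i$ is open. It exists because $X_m = \emptyset$. Suppose that a stable state contains $X_i$. The premise $\neg Y_0 \vee x_1 \vee \dots \vee x_r$ of $\neg X_i$ has a positive literal, so it belongs to $\Phi$. Hence some $x_j$ is not false in that state, and $Y_j \cup \{x_j\}$ is open. This is impossible, since the premise $\neg(Y_j \cup \{x_j\})$ lies in $\Phi$ or occurs earlier in the refutation. Thus $X_i$ is a trap, and in particular $i < m$.

Choose $x \in X_i$ as in Lemma 2, and call the round *successful* if it follows $(X_i,x)$. We may generate the decisions of a round by ordering the variables uniformly at random and always taking the first unassigned one. The round succeeds if the ordering begins with $X_i \setminus \{x\}$, in any order, and then $x$. Writing $s = |X_i|$, this has probability $1/\big(s\binom{N}{s}\big) \ge 1/q$.

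The proof that labels are distinct in Lemma 3 used only that $A$ contains every decision but the last, and that $A \subseteq S$. It therefore applies to successful rounds with $A = X_i \setminus \{x\}$, and shows that there are at most $(m-1)kN$ of them. With the DECISION scheme, a successful round learns $\neg Y$ for some $Y \subseteq X_i$. Then $X_i$ is never open again, so there are at most $m-1$ successful rounds. In both cases we finish with the sum in the proof of Theorem 2. □

For $k \le N/2+1$ we have $q = k\binom{N}{k}$. In that range the first bound gives Theorem 2 of Jeavons and Petke. The second is within a factor $k$ of the bound $m\binom{N}{k}$ in their Theorem 3; the factor arises because we require $x$ to be decided last (see Example 1). We do not claim that sharper constant, or their formulas for larger $k$. Neither is needed for the main theorem.

## 7. Conclusions

For solvers with random branching, asserting learning and no clause deletion, the simulation of $k$-consistency follows from two facts. An empty closure guarantees that a conflict is always available within $k$ decisions of a restart, and the solver can learn from at most $N^k$ such conflicts. The characterisation of $k$-consistency by negative-hyper-resolution remains of independent interest, but the simulation does not depend on it.

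The encoding enters only through the existence of small traps. To obtain the bound $N^{2k}$ for another encoding, it is therefore enough to prove the analogue of Theorem 1.
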